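\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\R{\mathbb{R}}
\def\cH{\mathcal{H}}
\def\cD{\mathcal{D}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\title[Sensitivity of the size of a default cascade]{Sensitivity of the size of a default cascade with respect to the initial distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
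In the McKean--Vlasov model of contagion through hitting times, a positive fraction of banks may default at a single instant. We ask how much such a cascade can change when the initial distribution moves in a small Wasserstein ball. The reference law has a finite second moment and causes no default at time zero. Our main result is that the size of a cascade has a finite distributionally robust sensitivity, under a non-degeneracy condition which holds for every unimodal reference law. This is so although the equation locating the onset of the cascade always has a vanishing derivative. The sensitivity is expressed through a Brownian motion which is reflected on the loss curve and partly killed at cascades. Without the non-degeneracy condition, the same process gives the sensitivity of the time of every cascade, and that of the loss at all horizons outside a locally finite subset of $(0,\infty)$.
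\end{abstract}
\maketitle

\section{Introduction}

Distributionally robust optimization (DRO) replaces the value of a criterion at a reference law by its worst value over a Wasserstein ball, see Esfahani \& Kuhn \cite{EK} and Blanchet \& Murthy \cite{BM}. The derivative of this value at radius zero, computed by Bartl, Drapeau, Ob\l\'oj \& Wiesel \cite{BDOW}, is a measure of model risk. De Feo, Federico, Gozzi \& Touzi \cite{FFGT} obtained it when the uncertain law is the initial condition of a McKean--Vlasov SDE with regular coefficients. They rely on the gradient process of Buckdahn, Li, Peng \& Rainer \cite{BLPR}, and they name default contagion among their motivations. In their setting the flow of laws is continuous, so that no default cascade can occur.

In this paper we ask for the DRO sensitivity of the cascade itself: \emph{if the initial distribution is misspecified by $r$, how much larger can the cascade be?} We use the model of contagion through hitting times studied by Nadtochiy \& Shkolnikov \cite{NS} and Hambly, Ledger \& S\o jmark \cite{HLS}. It is the probabilistic form of the supercooled Stefan problem, and a cascade is a jump of its loss process. There is a good reason to expect an infinite sensitivity. The time needed to reach a given loss is constant across the jump and has zero curvature at its lower end, so a perturbation of order $r$ could move that end by much more than $r$. We show that this does not happen. For a \emph{simple} cascade (Definition \ref{def:simple}), and in particular for the cascade of any unimodal law with no default at time zero, the size is differentiable with respect to the initial law, and we compute its gradient.

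Physical solutions of this model exist by Cuchiero, Rigger \& Svaluto-Ferro \cite{CRS}. Their regularity, and their uniqueness under conditions on the data, were studied by Delarue, Nadtochiy \& Shkolnikov \cite{DNS}, Mu\~noz \cite{Mu} and Blore \& Hambly \cite{BH}. The works closest to our question are Baker \cite{Ba} on continuity in the initial data, the preprint \cite{QS} on quantitative stability in the presence of blow-ups, and Blore, Flynn \& Hambly \cite{BFH} on fluctuations under weak feedback. We do not know of an earlier result on the Lipschitz or differentiable dependence of the size of a jump on the data.

The proof has two parts. We first identify the object which replaces the gradient process of \cite{FFGT}. It is the path of a tagged bank which is kept solvent by reflection, with a weight that is updated at each cascade. This gives the sensitivity of the time of a cascade, but not that of its size. We then translate the perturbed solution in time and space until its singular point coincides with the reference one. The difference of the two solutions must then decay quickly at that point, uniformly in the perturbation, and this determines the translation to first order.

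Several ingredients come from elsewhere. The integrated forms of the Stefan problem are classical, see \cite{FPHO}. Brownian motion reflected on the free boundary is already a tool in \cite{DNS}, and its duality with absorption is due to Siegmund \cite{Si}. The Hermite analysis of the singular point goes back to Herrero \& Vel\'azquez \cite{HV}. The idea of matching the two unstable modes with the time and place of blow-up is that of Merle \& Zaag \cite{MZ} for semilinear heat equations.

Section \ref{sec:frame} describes the model and the gradient process. The main results are in Section \ref{sec:main}, and the differentiability on which they rest is proved in Section \ref{sec:diff}. Section \ref{sec:app} treats unimodal initial distributions.

\section{The model and its gradient process}\label{sec:frame}

\subsection{Basic notations}
Let $\mathcal P_2(\R)$ be the set of laws with a finite second moment, $\mathcal W_p$ the Wasserstein distances, and $B^2_r(\mu)$ the closed $\mathcal W_2$-ball. We fix a Brownian motion $B$ and an independent $\sigma$-field $\mathcal F_0$, which carries a variable $\xi$ with the reference law $\mu_0$ and a uniform variable independent of $\xi$. Thus $B^2_r(\mu_0)$ consists of the laws $\P_{\xi+r\eta}$ with $\eta\in L^2(\mathcal F_0)$ and $\|\eta\|_{L^2}\le1$. A map $F$ on $\mathcal P_2(\R)$ is \emph{$L$-differentiable at $\mu_0$ with gradient $\zeta\in L^2(\mathcal F_0)$} if
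$$F(\P_{\xi+\eta})=F(\mu_0)+\E[\zeta\eta]+o(\|\eta\|_{L^2}).$$
We write $\gamma_t$ for the $N(0,t)$ density and $\cH:=\partial_t-\frac12\partial_{xx}$. A function $f$ is caloric if $\cH f=0$, and subcaloric if $\cH f\le0$ in distributions. For a curve $\Lambda$ we set $\delta_\Lambda:=\delta_{\Lambda_t}(dx)\,dt$.

\subsection{McKean--Vlasov equation with hitting times}
Given $\alpha>0$, consider
\begin{equation}\label{eq:mkv}
Y_t=\xi+B_t,\qquad \tau=\inf\{t\ge0:Y_t\le\Lambda_t\},\qquad \Lambda_t=\alpha L_t,\qquad L_t=\P(\tau\le t).
\end{equation}
The reserve of a typical bank is $Y-\Lambda$, and $L$ is the fraction of defaulted banks. With $\Lambda_{0-}=0$, a solution is \emph{physical} if
\begin{equation}\label{eq:phys}
\Lambda_t=\inf\big\{x>\Lambda_{t-}:\ \alpha\,\P(\tau\ge t,\,Y_t\le x)<x-\Lambda_{t-}\big\},\qquad t\ge0.
\end{equation}
A physical solution exists for every integrable initial condition \cite[Theorem 6.5]{CRS}; note that replacing $\xi$ by $\xi^+$ does not change $\Lambda$. It is unique by Lemma \ref{lem:kato} below. All solutions in this paper are physical.

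Let $u(t,\cdot)$ be the density of $Y_t$ on $\{\tau>t\}$. When $L_0<1$, the following facts are proved in \cite[Lemmas 2.1, 2.2 and Theorem 1.6]{Mu}. They are stated there for initial densities, and the general case follows by restarting at a small positive time.
\begin{enumerate}[(R1)]
\item The function $u$ is positive and caloric in $\cD:=\{t>0,\ x>\Lambda_t\}$, and zero elsewhere. For $t>0$, $u(t-,\cdot)$ is the density of $Y_t$ on $\{\tau\ge t\}$, and it is positive and analytic on $(\Lambda_{t-},\infty)$.
\item There is a locally finite set $\Sigma\subset(0,\infty)$ of \emph{singular} times, containing all positive jump times. At the other positive times, called \emph{regular}, $\Lambda$ is smooth and $u$ extends smoothly to the boundary of $\cD$, where it vanishes. If $t\in\Sigma$ is not a jump time, then $u(s,\Lambda_t)\to1/\alpha$ as $s\uparrow t$.
\end{enumerate}
A \emph{cascade} is a triple $(\theta,a,b)$ with $\theta>0$ and $a=\Lambda_{\theta-}<b=\Lambda_\theta$. By \eqref{eq:phys} we have $\alpha u(\theta-,b)\le1$. To follow a cascade as the initial law $\mu$ varies, we fix a level $\ell\in(0,1)$ and set
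$$\Theta_\ell(\mu):=\inf\{t\ge0:L_t>\ell\},\qquad J_\ell(\mu):=L_{\Theta_\ell}-L_{\Theta_\ell-}.$$
If $a<\alpha\ell<b$, these are the time $\theta$ and the size $(b-a)/\alpha$ of the cascade.

\subsection{The gradient process}
The Brownian motion started from $y$ at time $s$ and reflected on $\Lambda$ is
$$R^{s,y}_t:=(y+B_t-B_s)\vee R^s_t,\qquad\text{where}\quad R^s_t:=\sup_{s\le q\le t}(\Lambda_q+B_t-B_q).$$
For a finite signed measure $\nu$ and $N(x):=\nu((-\infty,x))$, this definition gives the duality
\begin{equation}\label{eq:dual}
\int\P(R^{s,y}_t<x)\,\nu(dy)=\E\big[N(x-B_t+B_s);\ x-B_t+B_q>\Lambda_q\ \text{ for all }q\in[s,t]\big].
\end{equation}
We call $q\mapsto x-B_t+B_q$ the \emph{backward path} from $(t,x)$. The gradient process is the pair formed by $R:=R^{0,\xi}$ and the weight
\begin{equation}\label{eq:M}
M_t:=\prod_{(\theta,a,b):\ \theta\le t}\Big(\one_{\{R_{\theta-}>b\}}+\alpha\,u(\theta-,b)\,\one_{\{R_{\theta-}=a\}}\Big)\in[0,1],
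\end{equation}
where the product runs over the cascades. For regular $t$, the measure $\E[M_t;R_t\in dx\,|\,\xi]$ has a density $p_t(\xi,x)$, which is continuous on $[\Lambda_t,\infty)$ and bounded uniformly in $\xi$. Indeed, by \eqref{eq:dual}, its distribution function is caloric near time $t$, is bounded by one, and vanishes on a smooth boundary.

\section{Sensitivity of default cascades}\label{sec:main}

For a criterion $F$ on $\mathcal P_2(\R)$, we study the right derivative at $r=0$ of
$$\Phi_F(\mu_0,r):=\sup_{\mu\in B^2_r(\mu_0)}F(\mu).$$

\begin{assumption}\label{ass}
The reference law $\mu_0$ belongs to $\mathcal P_2(\R)$, and its solution satisfies $L_0=0$.
\end{assumption}

This holds, for instance, if $\mu_0$ is carried by $(0,\infty)$ and has a density smaller than $1/\alpha$ near the origin. Nothing is assumed about the other laws in the ball.

\begin{definition}\label{def:simple}
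A cascade $(\theta,a,b)$ is \emph{simple} if:
\begin{enumerate}[(i)]
\item there are $s_0<\theta$ and $x_0>a$ such that $u(t,\cdot)$ is nondecreasing on $(-\infty,x_0]$ for all $t\in[s_0,\theta)$;
\item $\alpha\int_a^xu(\theta-,y)\,dy>x-a$ for all $x\in(a,b)$, and $\alpha u(\theta-,b)<1$.
\end{enumerate}
\end{definition}

For a cascade $(\theta,a,b)$ and regular $t<\theta$, we introduce the random variables
\begin{equation}\label{eq:Gamma}
\pi:=\E\big[M_{\theta-}\one_{\{R_{\theta-}=a\}}\,\big|\,\xi\big],\qquad
\Gamma_t(x):=\frac{p_t(\xi,x)-\alpha\,\pi\,\partial_xu(t,x)}{\alpha\,u(t,x)-1}.
\end{equation}

\begin{theorem}\label{th:grad}
Let Assumption \ref{ass} hold.
\begin{enumerate}[{\rm(i)}]
\item For every regular $T$, the loss $L_T$ is $L$-differentiable at $\mu_0$ with gradient $-p_T(\xi,\Lambda_T)$.
\item For every cascade $(\theta,a,b)$ and $\alpha\ell\in(a,b)$, the time $\Theta_\ell$ is $L$-differentiable at $\mu_0$ with gradient $2\alpha\pi$. Moreover $0<\pi<1$ a.s.
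\item If this cascade is simple, then for $x\in\{a,b\}$ the variable $\Gamma_t(x)$ is well defined for $t$ close to $\theta$ and has a limit $\Gamma(x)$ in $L^2$ as $t\uparrow\theta$. The maps $L_{\Theta_\ell-}$ and $L_{\Theta_\ell}$ are $L$-differentiable at $\mu_0$ with gradients $\Gamma(a)$ and $\Gamma(b)$.
\end{enumerate}
\end{theorem}

The proof occupies Section \ref{sec:diff}. We can now answer our question.

\begin{theorem}\label{th:main}
Let Assumption \ref{ass} hold, let $(\theta,a,b)$ be a cascade, and let $\alpha\ell\in(a,b)$. If the cascade is simple, the sensitivity of its size is
$$\frac{\partial\Phi_{J_\ell}}{\partial r}(\mu_0,0)=\big\|\Gamma(b)-\Gamma(a)\big\|_{L^2}<\infty.$$
Whether or not it is simple, and for every regular $T$,
$$\frac{\partial\Phi_{-\Theta_\ell}}{\partial r}(\mu_0,0)=2\alpha\|\pi\|_{L^2}\in(0,2\alpha),\qquad
\frac{\partial\Phi_{L_T}}{\partial r}(\mu_0,0)=\big\|p_T(\xi,\Lambda_T)\big\|_{L^2}.$$
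\end{theorem}

\begin{proof}
By Theorem \ref{th:grad}, each of the three criteria $F$ has a gradient $\zeta$ at $\mu_0$. Hence $F(\P_{\xi+r\eta})=F(\mu_0)+r\E[\zeta\eta]+o(r)$ uniformly over $\|\eta\|_{L^2}\le1$. The supremum over $\eta$ is $F(\mu_0)+r\|\zeta\|_{L^2}+o(r)$.
\end{proof}

\begin{remark}
Both $a$ and $b$ are zeros of $x\mapsto x-a-\alpha\int_a^xu(\theta-,y)\,dy$. For a simple cascade the slope at $b$ is positive, and $\Gamma(b)$ comes from implicit differentiation. At $a$ the slope is \emph{always} zero, by Lemma \ref{lem:tip}. That lemma also gives $\theta-\Theta_{x/\alpha}=o((a-x)^2)$ as $x\uparrow a$. Thus the onset cannot be located from a first-order expansion of the times $\Theta_\ell$, and the existence of $\Gamma(a)$ is the main point of Theorem \ref{th:grad}. We make no claim about the size of cascades which are not simple.
\end{remark}

\section{Differentiability with respect to the initial datum}\label{sec:diff}

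The change of variables $(t,x)\mapsto(t/\alpha^2,x/\alpha)$ reduces all statements to $\alpha=1$, which we assume in this section.

\subsection{A contraction estimate}
To any solution we attach the functions
$$g(t,x):=x-1+\P(\tau>t,\,Y_t>x),\qquad v:=g\,\one_{\{x>\Lambda_t\}},\qquad w(t,x):=\int_{-\infty}^xv(t,y)\,dy.$$
Then $\partial_xg=1-u$, and $g=x-\Lambda_t$ for $x\le\Lambda_t$. At a cascade, \eqref{eq:phys} says that $g(\theta-,\cdot)$ is nonpositive on $[a,b]$, vanishes at $b$, and takes positive values arbitrarily close to $b$.

We have $u(t,x)=\int\gamma_t(x-y)S_t(y,x)\,\P_\xi(dy)$, where $S_t(y,x)$ is the probability that a Brownian bridge from $y$ to $x$ stays above $\Lambda$. Since $S_t$ is nondecreasing in $x$,
\begin{equation}\label{eq:ubounds}
0\le u\le t^{-1/2},\qquad \partial_xu\ge-1/t,\qquad |\partial_xu(t,\cdot)|(\R)\le2t^{-1/2}.
\end{equation}
For $0<s<t$ we also have $u(t)\le\gamma_{t-s}*u(s)$ and $g(t)\le\gamma_{t-s}*g(s)$. In particular, for $s$ bounded away from zero,
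\begin{equation}\label{eq:gup}
g(t,x)\le g(s,x)+C\sqrt{t-s}.
\end{equation}
By time reversal, $u(t,x)$ is the right-hand side of \eqref{eq:dual} with $N=u(s,\cdot)$. In other words, $\partial_xu(t)$ is the image of the measure $\partial_xu(s)$ under the reflected motion.

It\^o's formula gives $\cH g=-\partial_t\P(\tau\le t,Y_\tau>x)$, which is nonpositive and vanishes in $\cD$. As $v=g+(\Lambda_t-x)^+$,
$$\cH v+\tfrac12\delta_\Lambda=\partial_t\big[(\Lambda_t-x)^+-\P(\tau\le t,\,Y_\tau>x)\big].$$
The continuous parts on the right cancel, because $Y_\tau=\Lambda_\tau$ when $\tau>0$ is not a jump time. At a cascade the bracket increases by $-g(\theta-,x)\one_{(a,b)}(x)\ge0$. Therefore
\begin{equation}\label{eq:v}
\cH g\le0,\qquad \cH v\ge-\tfrac12\delta_\Lambda .
\end{equation}
On a time interval without jumps the second relation is an equality, and there
\begin{equation}\label{eq:w}
\cH w=-\tfrac12\one_{\{x>\Lambda_t\}},\qquad \partial_{xx}w=(1-u)\one_{\{x>\Lambda_t\}},\qquad \partial_tw=-\tfrac12u .
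\end{equation}

\begin{lemma}\label{lem:kato}
For two solutions with initial laws $\mu^1,\mu^2\in\mathcal P_2(\R)$, let $Z:=(g^1-v^2)^++(g^2-v^1)^+$. For $0\le s\le t$ and nonnegative $h\in C^2_b(\R)$,
\begin{equation}\label{eq:kato}
\int hZ_t\le\int hZ_s+\frac12\int_s^t\Big[\int h''Z_q+h(\Lambda^1_q\vee\Lambda^2_q)-h(\Lambda^1_q\wedge\Lambda^2_q)\Big]dq .
\end{equation}
Moreover $Z_0(x)\le|(\mu^1-\mu^2)((-\infty,x])|$, and
$$\|Z_t\|_{L^1}\le\mathcal W_1(\mu^1,\mu^2),\qquad\int_0^t|\Lambda^1_q-\Lambda^2_q|\,dq\le C(1+t)\,\mathcal W_1(\mu^1,\mu^2).$$
Inequality \eqref{eq:kato} remains true if one of the solutions is translated in time.
\end{lemma}

Note that $Z=|v^1-v^2|$ to the right of both boundaries. This identity holds on all of $\R$ at times when $v^1,v^2\ge0$ between the boundaries.

\begin{proof}
We use Kato's inequality. Let $f:=g^1-v^2$, so that $\cH f\le\frac12\delta_{\Lambda^2}$ by \eqref{eq:v}. For $t>0$, $f$ is Lipschitz in $x$, and it is jointly continuous away from the jump times. Let $j$ be smooth and convex, with $j=0$ on $(-\infty,0]$ and $j'=1$ on $[\eps,\infty)$. Mollifying $f$ and passing to the limit, we get
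$$\cH j(f)\le\tfrac12j'(f)\,\delta_{\Lambda^2}-\tfrac12j''(f)(\partial_xf)^2 .$$
If $\Lambda^2_t\le\Lambda^1_t$, then $f(t,\Lambda^2_t)\le0$ and the first term on the right vanishes. If $\Lambda^1_t<\Lambda^2_t$, then $f=g^1$ near $\Lambda^1_t$. By (R2), for almost every such $t$, $f(t,\cdot)$ is $C^1$ near $\Lambda^1_t$, where it vanishes with slope one. Hence $\liminf_{\eps\to0}\int\varphi\,j''(f)(\partial_xf)^2dx\ge\varphi(t,\Lambda^1_t)$ for every test function $\varphi\ge0$. Fatou's lemma yields
$$\cH f^+\le\tfrac12(\delta_{\Lambda^2}-\delta_{\Lambda^1})\one_{\{\Lambda^1<\Lambda^2\}}.$$
We add the symmetric inequality. Since $t\mapsto Z_t$ is right-continuous and locally bounded in $L^1$, \eqref{eq:kato} follows. The argument is unaffected by a time translation.

At time zero, $g^1\le x-\mu^1((-\infty,x])$, and $v^2\ge x-\mu^2((-\infty,x])$ by \eqref{eq:phys}. This gives the bound on $Z_0$. The last two estimates follow by taking first $h=1$, and then $h$ with $h'=-1$ on $[0,1]$.
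\end{proof}

\subsection{The solution near a singular point}
The next two lemmas hold for any initial law $\mu\in\mathcal P_2(\R)$ with $L_0<1$. A superscript $n$ refers to the solution started from $\mu^n$.

\begin{lemma}\label{lem:usc}
Let $\mathcal W_1(\mu^n,\mu)\to0$. Then $\Lambda^n\to\Lambda$ at the positive continuity times of $\Lambda$, and $v^n\to v$ in $C^\infty_{\rm loc}(\cD)$. For $\theta>0$, $a=\Lambda_{\theta-}$ and $\eps>0$, there is a neighborhood of $(\theta,a)$ on which $u^n\le u(\theta-,a+)+\eps$ for all large $n$.
\end{lemma}

\begin{proof}
The convergence follows from Lemma \ref{lem:kato}, the monotonicity of $\Lambda^n$, and interior estimates for the heat equation. The limit $\beta:=u(\theta-,a+)$ exists by \eqref{eq:ubounds}. Choose $x'>a$ close to $a$, and then $s<\theta$ close to $\theta$, so that $u^n(s,x')\le\beta+\eps/3$ for large $n$. The lower bound on $\partial_xu^n$ gives $u^n(s,x)\le\beta+2\eps/3$ for $|x-a|\le x'-a$. If $\theta-s$ is small compared with $(x'-a)^2$, the claim follows from $u^n(t)\le\gamma_{t-s}*u^n(s)$.
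\end{proof}

\begin{lemma}\label{lem:tip}
Let $\theta\in\Sigma$ and $a=\Lambda_{\theta-}$. For $0<s<\theta$, let $E_s:=\{R^s_{\theta-}=a\}$. This is the event that the backward path from $(\theta,a)$ does not go below $\Lambda$ during $[s,\theta)$.
\begin{enumerate}[{\rm(i)}]
\item If $\Lambda$ has no jump in $[s,\theta)$, then on this interval $w(t,x)\ge0$ for $x\le a$, and
$$|w(t,x)|\le C\big(\theta-t+(x-a)^2\big),\qquad|v(t,x)|\le C\big(\sqrt{\theta-t}+|x-a|\big).$$
\item We have
\begin{equation}\label{eq:tip}
u(\theta-,a+)=\E\big[u(s,a-B_\theta+B_s);E_s\big]=1 .
\end{equation}
As $s\uparrow\theta$, $\P(E_s)\to1$, and hence $(a-\Lambda_s)/\sqrt{\theta-s}\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $w(\theta-,\cdot)$ vanishes on $(-\infty,a]$. By \eqref{eq:w}, $\partial_tw\le0$, and $\partial_tw$ and $\partial_{xx}w$ are bounded. This gives the claims on $w$, and the bound on $v=\partial_xw$ follows by interpolation.

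(ii) The first equality follows by letting $x\downarrow a$ in the backward representation of $u(\theta-,x)$. Call its value $\beta$. Lemma \ref{lem:usc} with $\mu^n=\mu$ shows that $\limsup u\le\beta$ at $(\theta,a)$. We have $\beta\ge1$, by \eqref{eq:phys} at a jump time and by (R2) otherwise. The first equality then forces $\P(E_s)\to1$, and $u(s,a+z\sqrt{\theta-s})\to\beta$ in $L^1_{\rm loc}(dz)$. By (i), the functions $z\mapsto w(s,a+z\sqrt{\theta-s})/(\theta-s)$ are uniformly bounded on $(-\infty,0]$. Their second derivatives tend to $1-\beta$ in $L^1_{\rm loc}$. Therefore $\beta=1$.
\end{proof}

\subsection{Derivatives of the loss and of the time of a cascade}
From now on, $r_n\downarrow0$, $\|\eta^n\|_{L^2}\le1$, $\eta^n\to\eta$ weakly in $L^2(\mathcal F_0)$, and $\mu^n:=\P_{\xi+r_n\eta^n}$. By weak compactness, $F$ has gradient $\zeta$ as soon as $(F(\mu^n)-F(\mu_0))/r_n\to\E[\zeta\eta]$ for all such sequences. We set $\sigma^n:=(v^n-v)/r_n$. We may pass to subsequences freely, since all limits will be identified.

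\begin{proof}[Proof of Theorem \ref{th:grad} {\rm(i)} and {\rm(ii)}]
\emph{Step 1: compactness.} Let $I$ be a compact interval of regular times. By Lemma \ref{lem:usc} there is $\delta>0$ such that $u,u^n\le\frac12$ on $\{t\in I,\ x\le\Lambda_t+\delta\}$ for large $n$. Then $\Lambda^n$ has no jump in the interior of $I$, and $\|\sigma^n(t)\|_{L^1}\le1$ by Lemma \ref{lem:kato}.

Near the boundary, $g^n(t,\cdot)$ has an inverse $\Xi^n(t,y)$, defined for $0\le y\le\delta/4$. It satisfies $\Xi^n(t,0)=\Lambda^n_t$, $1\le\partial_y\Xi^n\le2$, and
$$\partial_t\Xi^n=\tfrac12\,\partial_y\big[u^n(t,\Xi^n)\big],\qquad u^n(t,\Xi^n)=1-1/\partial_y\Xi^n .$$
The flux $u^n(t,\Xi^n)$ vanishes at $y=0$ for almost every $t$. So $\Delta^n:=(\Xi^n-\Xi)/r_n$ is a weak solution of
$$\partial_t\Delta^n=\frac12\,\partial_y\Big(\frac{\partial_y\Delta^n}{\partial_y\Xi^n\,\partial_y\Xi}\Big),$$
with zero flux at $y=0$ and a coefficient in $[\frac14,1]$. Computing the area between the two graphs in both directions gives $\int|\Delta^n|\,dy\le\|\sigma^n(t)\|_{L^1}\le1$. After even reflection, the De Giorgi--Nash--Moser estimates \cite[Chapter VI]{Li} show that $\Delta^n$ is locally bounded and equicontinuous, up to $y=0$. In particular $\sigma^n$ is uniformly bounded near the boundary.

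On compact subsets of $\cD$, $\sigma^n$ is caloric and bounded in $L^1$. Along a subsequence, therefore, $\sigma^n\to\sigma$ in $C^\infty_{\rm loc}(\cD)$, and also in $L^1_{\rm loc}(\R)$ locally uniformly over regular times. We may assume that $\Delta^n\to\Delta$ too. Then $\sigma(t,\Xi)=-(1-u(t,\Xi))\Delta$, and so
\begin{equation}\label{eq:dLambda}
(\Lambda^n_t-\Lambda_t)/r_n\to-\sigma(t,\Lambda_t+)\qquad\text{for regular }t.
\end{equation}

\emph{Step 2: between singular times.} Let $W(t,x):=\int_{-\infty}^x\sigma(t,y)\,dy=\lim_n(w^n-w)/r_n$. Over an interval of regular times, $W$ is bounded, is caloric in $\cD$ by \eqref{eq:w}, and vanishes on the boundary. By optional stopping along the backward path, $W(t,x)$ is the right-hand side of \eqref{eq:dual} with $N=W(s,\cdot)$. Thus $\sigma(t)$ is the image of $\sigma(s)$ under the reflected motion.

\emph{Step 3: removing the time shift.} Let $\theta\in\Sigma$, $a=\Lambda_{\theta-}$ and $b=\Lambda_\theta$. Fix $s_1<\theta$ with $[s_1,\theta)$ regular, and write $R^y:=R^{s_1,y}$. Let $\sigma_{\theta-}$ be the image of $\sigma(s_1)$ under $R^y_{\theta-}$, and set
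\begin{equation}\label{eq:c}
c:=2\sigma_{\theta-}(\{a\}),\qquad\hat\sigma:=\sigma-\tfrac c2\,\partial_xu .
\end{equation}
The measures $\hat\sigma(s)$ are transported by the reflected motion on $[s_1,\theta)$. By \eqref{eq:tip}, their image at time $\theta-$ has no atom at $a$. We claim that there is a finite atomless measure $\varkappa$ on $(a,\infty)$ with
\begin{equation}\label{eq:kappa}
\limsup_{s\uparrow\theta}\int h\,|\hat\sigma(s)|\le\int h\,d\varkappa\qquad\text{for all nonnegative }h\in C_b(\R).
\end{equation}

To see this, split $\hat\sigma(s)=\int\P(R^y_s\in\cdot)\,\hat\sigma(s_1,y)\,dy$ according to the events $C_y:=\{R^y_{\theta-}=a\}$. In the limit, the complements contribute at most $\varkappa:=\int\P(R^y_{\theta-}\in\cdot\,;C_y^c)\,|\hat\sigma(s_1,y)|\,dy$. This measure is atomless, since on $C_y^c$ the path is a free Brownian motion just before $\theta$.

Next fix $s'\in(s_1,\theta)$. On $C_y$ we have $R^y_{s'}+B_\theta-B_{s'}<a$ a.s., so that $R^y_s=R^{s'}_s$ for $s$ close to $\theta$. Up to an error which vanishes in total variation as $s\uparrow\theta$, the events $C_y$ therefore contribute $\E[U;R^{s'}_s\in\cdot]$, where $U:=\int\one_{C_y}\hat\sigma(s_1,y)\,dy$ has mean zero. The total variation of this measure is at most $\E|\E[U|\mathcal G_{s'}]|$, where $\mathcal G_{s'}$ is generated by the increments of $B$ on $[s',\theta]$. This bound tends to zero as $s'\uparrow\theta$, by reverse martingale convergence and Blumenthal's law. This proves \eqref{eq:kappa}.

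\emph{Step 4: crossing a singular time.} We apply \eqref{eq:kato} to $v^n$ and the delayed solution $v(t-cr_n,\cdot)$, and denote the corresponding function $Z$ by $r_nZ^n$. At regular times $\partial_tv=-\frac12\partial_xu$ in $\cD$, so $Z^n_t\to|\hat\sigma(t)|$ in $L^1_{\rm loc}$. The norms $\|Z^n_t\|_{L^1}$ are bounded near $\theta$, by \eqref{eq:ubounds} and \eqref{eq:kato}. Let $r_nk^n(x)$ be the amount of time in $[s,t]$ during which $x$ lies between the two boundaries. For nonnegative $h\in C_c^2(\R)$, we obtain from \eqref{eq:kappa}
\begin{equation}\label{eq:local}
\limsup_{s\uparrow\theta,\ t\downarrow\theta}\ \limsup_n\Big[\int hZ^n_t-\frac12\int h'k^n\Big]\le\int h\,d\varkappa .
\end{equation}

Suppose first that $a<b$. For $x$ in a compact subset of $(a,b)$ and large $n$, we have $k^n(x)=|\Theta_x(\mu^n)-\theta-cr_n|/r_n$. Let $O:=\{x\in(a,b):g(\theta-,x)<0\}$. By analyticity, the points of $(a,b)\setminus O$ can accumulate only at $a$. We note that
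\begin{equation}\label{eq:flat}
x\mapsto\Theta_x(\mu^n)\ \text{ is constant on each compact interval $K\subset O$, for large $n$.}
\end{equation}
Otherwise $\Lambda^n_{t_n}\in K$ for some $t_n\to\theta$. Then $g^n(t_n,\Lambda^n_{t_n})=0$, which contradicts \eqref{eq:gup} for $s$ close to $\theta$.

Hence $k:=\limsup_nk^n$ is locally constant on $O$. In \eqref{eq:local}, let $h$ approximate the indicator of $[0,x]$, and then that of $[x,x']$, with $x<x'$ in $O$. This gives
$$k(x)\le2\varkappa([a,x]),\qquad k(x')\le k(x)+2\varkappa([x,x']).$$
Since $\varkappa$ is atomless, $k(a+)=0$ and $k$ does not increase across the points of $(a,b)\setminus O$. So $k=0$ on $O$. As $\Theta_\ell$ is monotone in $\ell$, we conclude that
\begin{equation}\label{eq:dtheta}
(\Theta_\ell(\mu^n)-\theta)/r_n\to c\qquad\text{for all }\ell\in(a,b).
\end{equation}

Now take $h$ equal to one on $[b-\eps,b+\eps]$, supported in $[b-2\eps,b+2\eps]$, and monotone on each side. On the left side $k^n\to0$ for small $\eps$, both when $a<b$ and when $a=b$. So \eqref{eq:local} gives
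$$\lim_{\eps\downarrow0}\ \limsup_{t\downarrow\theta}\int_{-\infty}^{b+\eps}|\hat\sigma(t)|=0.$$
Since $\sigma$ and $u$ are continuous in $\cD$, it follows that, locally uniformly in $x>b$,
$$W(\theta+,x)=u(\theta-,b+)\,\sigma_{\theta-}(\{a\})+\sigma_{\theta-}((b,x]).$$
If $a=b$, the measure is unchanged. If $a<b$, it is updated exactly as in \eqref{eq:M}. By bounded convergence, Step 2 now applies from time $\theta$.

\emph{Step 5: the initial time.} Let $s<t$ be regular and $f\in C_c(\R)$. Since $\Sigma$ is locally finite, Steps 2--4 give $\int f\sigma(t)=\int G(s,y)\sigma(s,y)\,dy$. Here $G(s,y)$ is the expectation of $f(R^{s,y}_t)$, weighted by the factors in \eqref{eq:M} of the cascades in $(s,t]$. The function $G$ is bounded and tends to zero uniformly as $y\to\infty$. It is space-time harmonic, hence continuous, on $\{0\le s<t,\ y>\Lambda_s\}$.

We let $s\downarrow0$. For $\varphi\in C_c^\infty(0,\infty)$, Taylor's formula gives $\int\varphi\,\sigma^n(0)\to\E[\varphi(\xi)\eta]$. Since $\Lambda_0=0$, the heat equation then gives $\int\varphi\,\sigma(s)=\E[\varphi(\xi)\eta]+O(s)$. Near the origin, \eqref{eq:kato} with a nonincreasing cutoff and the Cauchy--Schwarz inequality give
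$$\int_{-\infty}^\eps|\sigma(s)|\le\P(\xi\le2\eps)^{1/2}+C_\eps s .$$
Consequently $\int f\sigma(t)=\E[G(0,\xi)\eta]$, that is,
\begin{equation}\label{eq:sigma}
\sigma(t,x)=\E[\eta\,p_t(\xi,x)],\qquad\text{and at a cascade}\quad c=2\,\E[\eta\,\pi].
\end{equation}
Together with \eqref{eq:dLambda} and \eqref{eq:dtheta}, this proves the two gradient formulas.

Clearly $\pi<1$. To see that $\pi>0$, choose $s$ with $\P(E_s)>\frac12$. Then $\Lambda_s<a$, and $\P(R^{s,y}_{\theta-}=a)\ge\P(E_s)-\frac12$ for $y\le a$. Given $\xi>0$, the path $Y$ has a positive probability of staying above $\Lambda$ on $[0,s]$ and ending below $a$. If $[s,\theta)$ is regular, $M_{\theta-}=1$ on that event.
\end{proof}

\subsection{Derivative of the size of a cascade}
Fix a cascade $(\theta,a,b)$. We look at the point $(\theta,a)$ on dyadic scales. For a function $f(t,x)$, set
$$t_k:=\theta-4^{-k},\qquad f_k(z):=f(t_k,a+2^{-k}z),$$
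and let $\|\cdot\|$ be the norm of $L^2(\gamma_1)$. The heat flow from $t_k$ to $t_{k+1}$ becomes the Mehler operator $Af(z):=\int f(z/2+y)\gamma_{3/4}(y)\,dy$. It is self-adjoint and Hilbert--Schmidt, and the Hermite polynomial of degree $j$ is an eigenfunction with eigenvalue $2^{-j}$. Let $\Pi_j$ be the orthogonal projection on the polynomials of degree at most $j$, and $\Pi_j^\perp:=I-\Pi_j$. The next lemma is a standard dichotomy of Poincar\'e--Perron type.

\begin{lemma}\label{lem:cone}
Let $j\in\{0,1\}$ and $q>0$. There is $\eps(q)>0$ such that every sequence with $\|f_{k+1}-Af_k\|\le\eps(q)\|f_k\|$ for $k\ge k_0$ satisfies one of the following:
\begin{enumerate}[{\rm(a)}]
\item for all $k\ge k_0$, $\|\Pi_jf_k\|\le q\|\Pi_j^\perp f_k\|$ and $\|f_k\|\le(1+q)(0.6\cdot2^{-j})^{k-k_0}\|f_{k_0}\|$;
\item for all large $k$, $\|\Pi_jf_k\|>q\|\Pi_j^\perp f_k\|$ and $\|f_k\|\ge c_0(0.9\cdot2^{-j})^k$, with $c_0>0$.
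\end{enumerate}
\end{lemma}

\begin{proof}
The numbers $x_k:=\|\Pi_jf_k\|$ and $y_k:=\|\Pi_j^\perp f_k\|$ satisfy
$$x_{k+1}\ge2^{-j}x_k-\eps(x_k+y_k),\qquad y_{k+1}\le2^{-j-1}y_k+\eps(x_k+y_k).$$
Take $\eps(1+q+1/q)\le0.05$. If $x_k>qy_k$, then $x_{k+1}\ge0.9\cdot2^{-j}x_k>qy_{k+1}$, which leads to (b). If $x_k\le qy_k$ for all $k\ge k_0$, then $y_{k+1}\le0.6\cdot2^{-j}y_k$, which gives (a).
\end{proof}

The rates do not depend on $q$. So if $\|f_{k+1}-Af_k\|=o(\|f_k\|)$, the same alternative holds for every $q$. Then $\|\Pi_jf_k\|=o(\|f_k\|)$ in case (a), and $\|\Pi_j^\perp f_k\|=o(\|f_k\|)$ in case (b).

\begin{lemma}\label{lem:close}
Let $\Lambda^*$ be a continuous curve on $[t_k,t_{k+1}]$. Let $f$ be continuous on $[t_k,t_{k+1}]\times\R$, with at most quadratic growth. Assume that $f$ is caloric on $\{x>\Lambda^*_t\}$ and that $|f|$ is subcaloric on the whole strip. Then
$$\|f_{k+1}-Af_k\|\le\varpi(e)\,\|f_k\|,$$
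where $e$ is the probability that the backward path from $(\theta,a)$ meets $\{x\le\Lambda^*_t\}$ during $[t_k,t_{k+1}]$, and $\varpi$ is a universal modulus of continuity.
\end{lemma}

\begin{proof}
Let $A'$ be the rescaled heat flow killed on $\{x\le\Lambda^*_t\}$. By optional stopping, $f_{k+1}-A'f_k$ is the expected value of $f$ at the killing point, on the event of killing. As $|f|$ is subcaloric, $|f_{k+1}-A'f_k|\le(A-A')|f_k|$. Hence $\|f_{k+1}-Af_k\|\le2\|A-A'\|\,\|f_k\|$.

Let $K$ be the kernel of $A$ with respect to $\gamma_1$. The kernel of $A-A'$ is $K\chi$, where $\chi\in[0,1]$ is the killing probability of the bridge. With integrals taken against $\gamma_1\otimes\gamma_1$, we have $\iint K\chi=e$. So for every $m>0$,
$$\|A-A'\|^2\le\iint K^2\chi\le me+\iint K^2\one_{\{K>m\}} .$$
Since $K$ is square integrable, the claim follows.
\end{proof}

Lemma \ref{lem:close} applies with $\Lambda^*=\Lambda$ to every linear combination $f$ of $u$, $v$ and $W$, since these are continuous before $\theta$ and vanish outside $\cD$. A Brownian path which touches a piecewise smooth curve crosses it a.s. Thus $e\le1-\P(E_{t_k})\to0$, and $\|f_{k+1}-Af_k\|=o(\|f_k\|)$.

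We also need a pointwise form of this estimate. In the variables of scale $k$, the boundary recedes to $-\infty$ by Lemma \ref{lem:tip}. By the Cauchy--Schwarz inequality, $f$ then differs from the free heat evolution of $f_k$ by $o(\|f_k\|)$ on compact sets of positive rescaled times before $\theta$. Interior estimates give, for $i=1,2$ and uniformly in $t\in[t_{k+1},t_{k+2}]$,
\begin{equation}\label{eq:point}
2^{-ik}\,\partial_x^if(t,a)=\partial_z^i\big(\gamma_{4^k(t-t_k)}*f_k\big)(0)+o(\|f_k\|).
\end{equation}

\begin{lemma}\label{lem:v}
If the cascade is simple, then $\|v_k\|\ge c_0\,0.45^k$ and $|\partial_xv(t,a)|\ge c_0\,0.9^k$ for some $c_0>0$, all large $k$, and $t\in[t_{k+1},t_{k+2}]$.
\end{lemma}

\begin{proof}
In the part of $\cD$ where $s_0<t<\theta$ and $x<x_0$, the function $\partial_xu=-\partial_{xx}v$ is caloric and nonnegative, hence positive. By Lemma \ref{lem:tip} and Harnack's inequality, $\partial_xu(t_k,a)$ decays at most geometrically. By \eqref{eq:point}, so does $\|v_k\|$. Thus $\|v_k\|/\|v_{k+1}\|$ is bounded along a subsequence. Since $A$ is compact, $v_{k+1}/\|v_{k+1}\|$ converges along a further subsequence to some $\psi$ with $\|\psi\|=1$.

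The function $v(t,\cdot)$ vanishes up to $\Lambda_t$ and is concave on $[\Lambda_t,x_0]$. So there is $z_0\in[-\infty,\infty]$ such that $\psi\ge0$ to the left of $z_0$ and $\psi\le0$ to the right. Testing $\psi$ against $z_0-z$, or against $1$ if $z_0$ is infinite, we see that $\Pi_1\psi\ne0$. Hence $(v_k)$ is in case (b) of Lemma \ref{lem:cone} for $j=1$, which is the first claim.

On the other hand $\|v_k\|\le C2^{-k}$ by Lemma \ref{lem:tip}, so $(v_k)$ is in case (a) for $j=0$. It follows that $v_k/\|v_k\|$ approaches the set $\{z,-z\}$. The second claim now follows from \eqref{eq:point}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:grad} {\rm(iii)}]
Let $\theta_n:=\Theta_\ell(\mu^n)$. Since $O=(a,b)$, Lemma \ref{lem:usc} and \eqref{eq:flat} show that, for large $n$, $\theta_n$ is the time of a cascade $(\theta_n,a_n,b_n)$ with $a_n\to a$ and $b_n\to b$. By \eqref{eq:dtheta}, $\theta_n-\theta=cr_n+o(r_n)$. By \eqref{eq:c} and \eqref{eq:sigma},
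\begin{equation}\label{eq:pair}
\E[\eta\,\Gamma_t(x)]=-\hat\sigma(t,x)/\partial_xv(t,x).
\end{equation}
For $t$ close to $\theta$, the denominator is nonzero at $x=b$ by Definition \ref{def:simple}, and at $x=a$ by Lemma \ref{lem:v}.

\emph{Step 1: the upper end.} The functions $\big(g^n(t+\theta_n-\theta,x)-g(t,x)\big)/r_n$ are caloric for $t<\theta$ and $x>\ell$. Near time $\theta$ they are bounded in $L^1(\ell,\infty)$, by \eqref{eq:kato} for the translated pair. By interior estimates they converge to $\hat\sigma$ locally uniformly, up to $t=\theta-$. Therefore
$$0=g^n(\theta_n-,b_n)=g(\theta-,b_n)+r_n\hat\sigma(\theta-,b)+o(r_n).$$
Since $g(\theta-,b)=0<\partial_xg(\theta-,b)$, we get $(b_n-b)/r_n\to\E[\eta\,\Gamma(b)]$. The limit $\Gamma(b)$ exists uniformly in $\xi$, again by interior estimates.

\emph{Step 2: no earlier jump.} We decrease $x_0$ so that $x_0<\ell$, and take $s_0$ so close to $\theta$ that $[s_0,\theta)$ is regular. By \eqref{eq:gup} we may also arrange that $g(s_0,x_0)<0$, and that $g^n(t,x_0)<0$ on $[s_0,\theta_n]$ for large $n$. The concave function $g(s_0,\cdot)$ has exactly one zero in $(\Lambda_{s_0},x_0]$, and this zero is simple. By Lemma \ref{lem:usc}, $g^n(s_0,\cdot)$ is therefore first positive and then negative on $(\Lambda^n_{s_0},x_0]$.

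Suppose that $\Lambda^n$ jumps at some $t'\in(s_0,\theta_n)$. This jump ends below $x_0$. By \eqref{eq:phys} and analyticity, there are points $\Lambda^n_{t'-}<x'<x''<x_0$ with $g^n(t'-,x')<0<g^n(t'-,x'')$. Along a backward path, $g^n$ is a bounded martingale until the path leaves $\{t>s_0,\ \Lambda^n_t<x<x_0\}$. So from each of the two points there is a backward path along which $g^n$ keeps its strict sign, up to and including the exit.

These two paths cannot meet, and neither exits on $\Lambda^n$, where $g^n=0$. The right one cannot exit at $x_0$, where $g^n<0$. Both therefore reach time $s_0$, with a negative value to the left of a positive one. This is a contradiction. Hence $\Lambda^n$ is continuous on $(s_0,\theta_n)$ for large $n$.

\emph{Step 3: superposing the two singular points.} For $t<\theta$ close to $\theta$, define
$$\tilde w^n(t,x):=w^n(t+\theta_n-\theta,\,x+a_n-a),\qquad D^n:=\tilde w^n-w,$$
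and let $\tilde\Lambda^n$ be the boundary of $\tilde w^n$. By Step 2 and \eqref{eq:w},
$$\cH D^n=-\tfrac12\big(\one_{\{x>\tilde\Lambda^n_t\}}-\one_{\{x>\Lambda_t\}}\big).$$
Both boundaries lie in $\{x\le a\}$, where $w$ and $\tilde w^n$ are nonnegative by Lemma \ref{lem:tip}. So $D^n=\tilde w^n\ge0$ where $\cH D^n<0$, and $D^n=-w\le0$ where $\cH D^n>0$. It follows that $|D^n|$ is subcaloric, and Lemma \ref{lem:close} applies to $D^n$ with $\Lambda^*=\Lambda\vee\tilde\Lambda^n$.

The killing probability in that lemma is small uniformly in $n$. Indeed, by Lemma \ref{lem:usc}, $u^n\le1+\eps$ on a fixed neighborhood of $(\theta,a)$ for large $n$. Let $E^n_s$ be the event of Lemma \ref{lem:tip} for the cascade $(\theta_n,a_n,b_n)$. For $s$ close enough to $\theta$ and all large $n$, identity \eqref{eq:tip} gives $1\le(1+\eps)\P(E^n_s)+\eps$. We can therefore fix $k_0$ such that, for all large $n$, the sequence $(D^n_k)_{k\ge k_0}$ satisfies the hypothesis of Lemma \ref{lem:cone} with $j=q=1$.

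By Lemma \ref{lem:tip}\,(i), $\|D^n_k\|\le\|\tilde w^n_k\|+\|w_k\|\le C4^{-k}$. This excludes case (b). Hence, for all large $n$,
\begin{equation}\label{eq:fast}
\|D^n_k\|\le2\cdot0.3^{\,k-k_0}\,\|D^n_{k_0}\|,\qquad k\ge k_0 .
\end{equation}

\emph{Step 4: the lower end.} Let $m_n:=r_n+|a_n-a|$. Along a subsequence, $r_n/m_n\to\lambda$ and $(a_n-a)/m_n\to\kappa$, with $\lambda+|\kappa|=1$. Set $\hat W:=W-\frac c2u$. Since $\partial_tw=-\frac12u$ and $\partial_xw=v$, for each fixed $t<\theta$ close to $\theta$ we have
$$D^n(t,x)/m_n\to\lambda\hat W(t,x)+\kappa\,v(t,x),\qquad|D^n(t,x)|/m_n\le C(1+|x|).$$
Passing to the limit in \eqref{eq:fast} gives $\|\lambda\hat W_k+\kappa v_k\|=O(0.3^k)$. By Lemma \ref{lem:v}, this forces $\lambda\ne0$. By the same lemma, there is at most one number $\dot a$ with
\begin{equation}\label{eq:adot}
\|\hat W_k+\dot a\,v_k\|=O(0.3^k).
\end{equation}
So such a number exists, it equals $\kappa/\lambda$, and the whole sequence $(a_n-a)/r_n$ converges to it.

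It remains to identify $\dot a$. Let $f:=\hat W+\dot a\,v$. By \eqref{eq:adot}, $(f_k)$ is in case (a) of Lemma \ref{lem:cone} with $j=q=1$, from an index $k_1$ which depends only on $\Lambda$. We have $\partial_x\hat W=\hat\sigma$. So \eqref{eq:pair}, \eqref{eq:point} and Lemma \ref{lem:v} give, for large $k$ and $t\in[t_{k+1},t_{k+2}]$,
$$\big|\E[\eta\,\Gamma_t(a)]-\dot a\big|=\frac{|\partial_xf(t,a)|}{|\partial_xv(t,a)|}\le C\Big(\frac23\Big)^k\|f_{k_1}\|\le C'\Big(\frac23\Big)^k(1+|\dot a|).$$
The constant $C'$ is uniform over $\|\eta\|_{L^2}\le1$. One large value of $k$ shows that $\dot a$ is bounded uniformly in $\eta$. The same estimate then shows that $\Gamma_t(a)$ is Cauchy in $L^2$ as $t\uparrow\theta$. Its limit satisfies $\dot a=\E[\eta\,\Gamma(a)]$, which completes the proof.
\end{proof}

\section{DRO sensitivity for a unimodal banking system}\label{sec:app}

A law is \emph{unimodal} if its distribution function is convex to the left of some point and concave to the right of it. Dirac, uniform, gamma and lognormal laws are examples.

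\begin{proposition}\label{prop:uni}
Let Assumption \ref{ass} hold, and let $\mu_0$ be unimodal. Then there is at most one singular time, and if it is a jump time the cascade is simple.
\end{proposition}

\begin{proof}
Unimodality is preserved by Gaussian convolution \cite{Ib}, by restriction to a half-line, and by weak limits. Monitoring default on finer and finer time grids, we see that $u(t,\cdot)$ and $u(t-,\cdot)$ are unimodal.

Let $\theta\in\Sigma$ and $a=\Lambda_{\theta-}$. On $(a,\infty)$, the function $u(\theta-,\cdot)$ is analytic, and it starts from $1/\alpha$ by Lemma \ref{lem:tip}. If it is decreasing, there is no jump at $\theta$. Otherwise it increases strictly up to a mode $m>a$ and then decreases strictly to zero. In that case \eqref{eq:phys} gives a cascade with $b>m$ which satisfies Definition \ref{def:simple}\,(ii). For $x_0\in(a,m)$ and $t$ close to $\theta$ we have $u(t,x_0)<u(t,m)$, so condition (i) holds by unimodality.

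In both cases $\alpha u(\theta,\cdot)\le1$. For $t>\theta$, this implies $\alpha\sup u(t-,\cdot)\le\alpha\sup\gamma_{t-\theta}*u(\theta)<1$. By Lemma \ref{lem:tip}, no later time is singular.
\end{proof}

Suppose in addition that $\E[\xi]<\alpha/2$. Then a jump must occur, by \cite[Theorem 1.1]{HLS}, so there is exactly one cascade $(\theta,a,b)$. The weight $M$ equals one before $\theta$. Thus, for $t<\theta$, $p_t$ is simply the transition density of the Brownian motion reflected on $\Lambda$, and $\pi=\P(R_{\theta-}=a\,|\,\xi)$.

For laws close to $\mu_0$, Lemma \ref{lem:usc} and \eqref{eq:flat} show that one jump is close to this cascade and all the others are small. So $J_\ell$ coincides near $\mu_0$ with the size of the largest jump. Writing $L^\mu$ for the loss started from $\mu$, Theorem \ref{th:main} becomes
$$\sup_{\mu\in B^2_r(\mu_0)}\ \max_{t\ge0}\,\big(L^\mu_t-L^\mu_{t-}\big)=\frac{b-a}\alpha+r\,\big\|\Gamma(b)-\Gamma(a)\big\|_{L^2}+o(r).$$

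\begin{example}
Let all banks start from the same reserve $y\in(0,\alpha/2)$, so that $\mu_0=\delta_y$. Then the time $\theta(y)$ and the size $J(y)$ of the unique cascade are differentiable in $y$, and $0<\theta'(y)<2\alpha$. Their DRO sensitivities are $\theta'(y)$ and $|J'(y)|$. To first order, no misspecification of the initial distribution makes the cascade earlier or larger than a suitable common shift of all reserves does.
\end{example}

\begin{thebibliography}{99}
\bibitem{Ba} G. Baker, \emph{Sensitivity to initial data for physical and minimal solutions of the supercooled Stefan problem}, arXiv:2308.01935.
\bibitem{BDOW} D. Bartl, S. Drapeau, J. Ob\l\'oj and J. Wiesel, \emph{Sensitivity analysis of Wasserstein distributionally robust optimization problems}, Proc. R. Soc. A \textbf{477} (2021).
\bibitem{BM} J. Blanchet and K. Murthy, \emph{Quantifying distributional model risk via optimal transport}, Math. Oper. Res. \textbf{44} (2019).
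\bibitem{BFH} T. Blore, D. G. M. Flynn and B. Hambly, \emph{Particle systems and the supercooled Stefan problem: long time behaviour and fluctuations}, arXiv:2611.17200.
\bibitem{BH} T. Blore and B. Hambly, \emph{A transform approach to the supercooled Stefan problem}, arXiv:2609.24297.
\bibitem{BLPR} R. Buckdahn, J. Li, S. Peng and C. Rainer, \emph{Mean-field stochastic differential equations and associated PDEs}, Ann. Probab. \textbf{45} (2017).
\bibitem{CRS} C. Cuchiero, S. Rigger and S. Svaluto-Ferro, \emph{Propagation of minimality in the supercooled Stefan problem}, Ann. Appl. Probab. \textbf{33} (2023).
\bibitem{FFGT} F. de Feo, S. Federico, F. Gozzi and N. Touzi, \emph{Sensitivity of functionals of McKean--Vlasov SDE's with respect to the initial distribution}, arXiv:2412.15906.
\bibitem{DNS} F. Delarue, S. Nadtochiy and M. Shkolnikov, \emph{Global solutions to the supercooled Stefan problem with blow-ups: regularity and uniqueness}, Probab. Math. Phys. \textbf{3} (2022).
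\bibitem{EK} P. Mohajerin Esfahani and D. Kuhn, \emph{Data-driven distributionally robust optimization using the Wasserstein metric}, Math. Program. \textbf{171} (2018).
\bibitem{FPHO} A. Fasano, M. Primicerio, S. D. Howison and J. R. Ockendon, \emph{Some remarks on the regularization of supercooled one-phase Stefan problems in one dimension}, Quart. Appl. Math. \textbf{48} (1990).
\bibitem{HLS} B. Hambly, S. Ledger and A. S\o jmark, \emph{A McKean--Vlasov equation with positive feedback and blow-ups}, Ann. Appl. Probab. \textbf{29} (2019).
\bibitem{HV} M. A. Herrero and J. J. L. Vel\'azquez, \emph{Singularity formation in the one-dimensional supercooled Stefan problem}, European J. Appl. Math. \textbf{7} (1996).
\bibitem{Ib} I. A. Ibragimov, \emph{On the composition of unimodal distributions}, Theory Probab. Appl. \textbf{1} (1956).
\bibitem{Li} G. M. Lieberman, \emph{Second order parabolic differential equations}, World Scientific, 1996.
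\bibitem{MZ} F. Merle and H. Zaag, \emph{Stability of the blow-up profile for equations of the type $u_t=\Delta u+|u|^{p-1}u$}, Duke Math. J. \textbf{86} (1997).
\bibitem{Mu} S. Mu\~noz, \emph{Free boundary regularity and well-posedness of physical solutions to the supercooled Stefan problem}, arXiv:2506.18741 (revised version).
\bibitem{NS} S. Nadtochiy and M. Shkolnikov, \emph{Particle systems with singular interaction through hitting times: application in systemic risk modeling}, Ann. Appl. Probab. \textbf{29} (2019).
\bibitem{Si} D. Siegmund, \emph{The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes}, Ann. Probab. \textbf{4} (1976).
\bibitem{QS} \emph{Quantitative stability of physical solutions to the supercooled Stefan problem with blow-ups}, preprint, arXiv:2612.35416.
\end{thebibliography}

\end{document}
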